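# On the Number of Factors for Banded Arrays and the Price of Avoiding "Degeneracy" in the CANDECOMP/PARAFAC Model

Claude

*Autonomous unpublished manuscript*

The CANDECOMP/PARAFAC (CP) model approximates a three-way array by a sum of $R$ factors. "Degenerate" solutions, in which large factors nearly cancel, are commonly excluded by restrictions. We show that cancellation can account for most of the attainable fit. For fixed $K\ge2$, every real $I\times I\times K$ array whose slices have bandwidth $w=o(I)$ can be fitted arbitrarily well with $(2K/(K+1)+o(1))I$ factors, whereas almost all unstructured arrays need about $KI/2$ or more. If $K$ is odd and $w\ge(K-1)/2$, this number is asymptotically exact for almost all banded arrays. Next, we require that the squared factor lengths sum to at most the sum of squares of the model, as they do under orthogonality or non-negativity. The worst-case fraction of the fit retained under this requirement lies between $1/K$ and $2/(K+1)$. A fraction of the same order is retained for large Gaussian banded arrays with $\log I\ll w\ll R\le I$.

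Key words: Candecomp, Parafac, degeneracy, border rank, banded matrices, restrictions.

## 1. Introduction

Carroll and Chang (1970) and Harshman (1970) proposed to describe a real $I\times J\times K$ array $X$ by

$$X=\sum_{r=1}^R a_r\circ b_r\circ c_r+E, \tag{1}$$

where $\circ$ is the outer product and the sum of squares of the residual array $E$ is to be minimized. This is the CANDECOMP/PARAFAC (CP) model. Its criterion function need not attain its infimum (Stegeman, 2006; De Silva & Lim, 2008). In practice one often sees factors that grow large while nearly cancelling each other, which is called a "degeneracy" (Kruskal, Harshman, & Lundy, 1989).

Krijnen, Dijkstra, and Stegeman (2008) proved that every minimizing sequence degenerates when the infimum is not attained. They also proved that an optimal solution exists when one parameter matrix is column-wise orthonormal. Non-negativity and suitable bounds on the angles between factors have the same effect (Lim & Comon, 2009, 2010). These results show how to remove degeneracies. They leave open what cancelling factors can achieve, and hence how much is given up by removing them.

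We answer these questions by studying arrays whose frontal slices are banded. Such arrays arise when rows and columns refer to positions in time or space and only nearby positions interact. The smallest $R$ for which the CP criterion has infimum zero is called the border rank. For an $I\times I\times K$ array of bandwidth $w$, fitting slice by slice or entry by entry gives the upper bound $\min(K,2w+1)I$. Without the band structure, a parameter count gives the lower bound $KI^2/(2I+K)$ for almost all arrays. Our main result is that, for fixed $K$ and $w=o(I)$, the border rank is at most

$$\Big(\frac{2K}{K+1}+o(1)\Big)I. \tag{2}$$

Thus fewer than two factors per row suffice, whatever the number of slices. For odd $K$ and $w\ge(K-1)/2$, (2) is the actual value for almost all banded arrays.

Behind (2) lies a statement about unrelated arrays. Almost every large $n\times n\times K$ array needs about $Kn/2$ factors or more. Yet $N$ arbitrary such arrays, placed along a diagonal, can be fitted jointly with fewer than $2n$ factors each. The required number $N$ does not depend on $n$.

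The closest earlier work that we know comes from the theory of matrix multiplication. Schönhage (1981) and Coppersmith and Winograd (1982) found that an approximate decomposition can deliver an extra one-slice summand at no cost. Alman and Li (2026) give general forms of this idea, and our Lemma 1 is a version of it. Feeding the output of a decomposition back as input also goes back to Schönhage. Bounds for multiplying an $n\times n$ by an $n\times N$ matrix (Lotti & Romani, 1983; Uznanski, 2026; Amanov, Van den Berg, & Zuiddam, 2026) apply to $N$ *identical* diagonal blocks. They can give a cost of order $n$ per block only when $N$ grows with $n$. Our lower bound uses the method of Strassen (1983) and Landsberg and Ottaviani (2015). What is new here is the matching upper bound, for different blocks of unbounded size, and its consequences for restricted CP.

Section 2 fixes the notation. Section 3 proves (2) and the lower bound. Section 4 determines the order of the loss caused by restrictions that limit cancellation. Section 5 discusses the results and their limitations.

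## 2. Notation

All arrays are real and have $K\ge2$ frontal slices. We write

$$\tau=\frac{2K}{K+1}.$$

As in Krijnen et al. (2008), let $x$ be the vectorized data. Let the columns of $F$ be the $R$ vectorized factors scaled to unit length, and let $d\ge0$ contain their lengths. The CP criterion is $f=\|x-Fd\|^2$.

We identify an array $X$ having slices $X_1,\dots,X_K$ with the matrix of linear forms

$$X(z)=z_1X_1+\dots+z_KX_K.$$

The direct sum $X\oplus Y$ is the block diagonal matrix with blocks $X(z)$ and $Y(z)$. It again has $K$ slices. The direct sum of $h$ copies of $X$ is $X^{\oplus h}$.

The border rank $\operatorname{brk}X$ is the smallest $R$ such that $X$ is a limit of sums of $R$ factors. Hence $\inf f=0$ if and only if $R\ge\operatorname{brk}X$. Border rank is subadditive under sums and direct sums, and the condition $\operatorname{brk}X\le R$ is preserved under limits.

We write $X\succeq Y$ if $Y$ is a limit of arrays $SX(z)S_*$, where $S$ and $S_*$ are matrices that do not depend on $z$. This relation is transitive, is preserved under direct sums, and implies $\operatorname{brk}X\ge\operatorname{brk}Y$. It is often convenient to view $X(z)$ as a bilinear form in row variables and column variables. Multiplication by $S$ and $S_*$ is then a linear substitution among the row variables and another among the column variables.

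An $I\times I\times K$ array has *bandwidth* $w$ if $x_{ijk}=0$ whenever $|i-j|>w$. "Almost all" refers to Lebesgue measure on the linear space of arrays under consideration.

## 3. When the Infimum of the CP Criterion Is Zero

We begin with block diagonal arrays.

**Theorem 1.** *For every $K\ge2$ and $\varepsilon>0$ there is an integer $N\ge1$, depending only on $K$ and $\varepsilon$, such that*

$$\operatorname{brk}\big(T^{(1)}\oplus\dots\oplus T^{(N)}\big)\le(\tau+\varepsilon)Nn$$

*for all $n$ and all $n\times n\times K$ arrays $T^{(1)},\dots,T^{(N)}$.*

The proof converts diagonal arrays into the given blocks in such a way that most of the diagonal arrays are returned and can be used again. We need three lemmas.

Fix $n$. For a basis $\ell=(\ell_1,\dots,\ell_K)$ of the linear forms in $z$, put

$$\Lambda=\Lambda(\ell)=\ell_1I_n\oplus\dots\oplus\ell_KI_n.$$

This diagonal array is a sum of $Kn$ factors. Put $z_0=0$. For $a=0,\dots,K$, let $\ell+\eta z_a$ denote $(\ell_1+\eta z_a,\dots,\ell_K+\eta z_a)$, which is a basis for all small $\eta$. We also use arrays of the form

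$$H=\bigoplus_{k=1}^K\begin{pmatrix}\ell_kI_n&U^{(k)}\\0&\ell_kI_n\end{pmatrix}, \tag{3}$$

where $U^{(1)},\dots,U^{(K)}$ are arbitrary $n\times n\times K$ arrays.

**Lemma 1.** *Let $Y$ be an array, $\ell$ a basis, and $h\ge1$. Suppose that*

$$\operatorname{brk}\Big(Y\oplus\bigoplus_{a=0}^K\Lambda(\ell+\eta z_a)^{\oplus h}\Big)\le R$$

*for all small $\eta>0$. Then, for all $H_1,\dots,H_h$ of the form (3),*

$$\operatorname{brk}\big(Y\oplus H_1\oplus\dots\oplus H_h\oplus\Lambda(\ell)^{\oplus h(K-1)}\big)\le R.$$

*Proof:* Let $\Delta=z_1I_n\oplus\dots\oplus z_KI_n$, and let $O_n$ be the zero matrix of order $n$. After permuting rows and columns, the summands other than $Y$ consist of $h$ copies of each of the arrays

$$\ell_kI_{(K+1)n}+\eta(\Delta\oplus O_n),\qquad k=1,\dots,K.$$

Consider one of these, and let $U$ be an $n\times n\times K$ array with slices $U_1,\dots,U_K$. Let $G$ consist of $K$ copies of $I_n$ stacked vertically. For a nonsingular matrix $M$ of order $Kn$, put

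$$S=\begin{pmatrix}M&-\eta^{-1}MG\\0&I_n\end{pmatrix},\qquad S^{-1}=\begin{pmatrix}M^{-1}&\eta^{-1}G\\0&I_n\end{pmatrix}.$$

Then

$$S\big(\ell_kI_{(K+1)n}+\eta(\Delta\oplus O_n)\big)S^{-1}=\ell_kI_{(K+1)n}+\begin{pmatrix}\eta M\Delta M^{-1}&M\Delta G\\0&0\end{pmatrix}. \tag{4}$$

First let $\eta\to0$. Then let $M$ tend to the matrix whose last $n$ rows are $[U_1\ \cdots\ U_K]$ and whose other rows are zero. The last $n$ rows of $M\Delta G$ tend to $U(z)$, and the others tend to zero. Hence (4) becomes

$$\ell_kI_{(K-1)n}\oplus\begin{pmatrix}\ell_kI_n&U\\0&\ell_kI_n\end{pmatrix}.$$

Do this simultaneously in all $hK$ summands, each with its own $U$ and $M$. Both limits preserve the bound $R$. $\square$

Next, we define two families of auxiliary arrays. For $0\le i,j\le K$, consider the vector polynomials

$$u(t)=u_0+u_1t+\dots+u_it^i,\qquad v(t)=v_0+v_1t+\dots+v_jt^j.$$

Let $P_i$ and $Q_j$ be the arrays with bilinear forms

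$$P_i:\ \sum_{k=1}^K\ell_k\,u(k)'p_k,\qquad\qquad Q_j:\ \sum_{k=1}^K\ell_k\,q_k'v(k). \tag{5}$$

Here $u_a,q_k\in\mathbb R^n$ are row variables and $v_a,p_k\in\mathbb R^n$ are column variables. Both forms arise from that of $\Lambda$ by substitution, so that

$$\Lambda\succeq P_i,\qquad\Lambda\succeq Q_j. \tag{6}$$

Summands $P_{-1}$ and $Q_{-1}$ are to be omitted. The following lemma is the source of the constant $\tau$.

**Lemma 2.** *Let $i,j\ge0$ with $i+j=K$. For every $n\times n\times K$ array $T$ there is an $H$ of the form (3) such that*

$$H\oplus P_i\oplus Q_j\ \succeq\ T\oplus\Lambda^{\oplus2}\oplus P_{i-1}\oplus Q_{j-1}.$$

*Proof:* Since $\ell$ is a basis, $T(z)=\sum_k\ell_kW_k$ for constant matrices $W_k$. The polynomial $\varphi_k(t)=u(t)'W_kv(t)$ has degree at most $K$, and its coefficient of $t^K$ is $u_i'W_kv_j$.

A polynomial of degree at most $K$ is determined linearly by its values at $1,\dots,K$ and its derivative at $k$. Hence there are numbers $\lambda_{kl}$ and $\mu_k$, not depending on the polynomial, such that

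$$u_i'W_kv_j=\sum_{l=1}^K\lambda_{kl}\varphi_k(l)+\mu_k\dot\varphi_k(k),$$

where the dot denotes differentiation. Choose $U^{(l)}=\sum_k\lambda_{kl}\ell_kW_k$ in (3). Multiplying by $\ell_k$ and summing over $k$ gives

$$u_i'Tv_j=\sum_{k=1}^K\Big(u(k)'U^{(k)}v(k)+\mu_k\ell_k\big[u(k)'W_k\dot v(k)+\dot u(k)'W_kv(k)\big]\Big). \tag{7}$$

With row variables $r_k,\tilde r_k$ and column variables $s_k,\tilde s_k$ for $H$, the form of $H\oplus P_i\oplus Q_j$ is

$$\sum_{k=1}^K\Big(r_k'U^{(k)}s_k+\ell_k\big[r_k'\tilde s_k+\tilde r_k's_k+u(k)'p_k+q_k'v(k)\big]\Big).$$

For $\delta>0$, make the simultaneous substitutions

$$\begin{aligned}
r_k&\mapsto u(k)+\delta r_k,&\tilde r_k&\mapsto\delta^{-1}\tilde r_k,&q_k&\mapsto q_k-\delta^{-1}\tilde r_k+\mu_kW_k'\dot u(k),\\
s_k&\mapsto v(k)+\delta s_k,&\tilde s_k&\mapsto\delta^{-1}\tilde s_k,&p_k&\mapsto p_k-\delta^{-1}\tilde s_k+\mu_kW_k\dot v(k).
\end{aligned}$$

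The first line involves only row variables and the second only column variables. The terms in $\delta^{-1}$ cancel. By (7), the limit as $\delta\to0$ is

$$u_i'Tv_j+\sum_{k=1}^K\ell_k\big[r_k'\tilde s_k+\tilde r_k's_k+u(k)'p_k+q_k'v(k)\big]. \tag{8}$$

In (8), multiply all $p_k$ and $q_k$ by $\delta$. Divide $u_0,\dots,u_{i-1}$ and $v_0,\dots,v_{j-1}$ by $\delta$. As $\delta\to0$, the variables $u_i$ and $v_j$ disappear from the sum over $k$, and all other terms are unchanged. The result is the form of $T\oplus\Lambda^{\oplus2}\oplus P_{i-1}\oplus Q_{j-1}$. $\square$

**Lemma 3.** *Let $m\ge2$, $h=m(K+1)$, and $\beta=m(K+1)^2-2m-2K$. For all $n\times n\times K$ arrays $T^{(1)},\dots,T^{(h)}$ there are $H_1,\dots,H_h$ of the form (3) such that*

$$H_1\oplus\dots\oplus H_h\oplus\Lambda^{\oplus h(K-1)}\ \succeq\ T^{(1)}\oplus\dots\oplus T^{(h)}\oplus\Lambda^{\oplus\beta}.$$

*Proof:* Let $\Gamma=\bigoplus_{i=0}^{K-1}(P_i\oplus Q_i)$. Take the direct sum of the relations of Lemma 2 for $i=0,\dots,K$, with a separate array $T$ in each. The auxiliary arrays form $\Gamma\oplus P_K\oplus Q_K$ on the left and $\Gamma$ on the right. By (6), for any $K+1$ given arrays we obtain

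$$H_1\oplus\dots\oplus H_{K+1}\oplus\Gamma\oplus\Lambda^{\oplus2}\ \succeq\ T^{(1)}\oplus\dots\oplus T^{(K+1)}\oplus\Gamma\oplus\Lambda^{\oplus(2K+2)}. \tag{9}$$

Since $h(K-1)\ge2K+2$, we can turn $2K$ copies of $\Lambda$ into $\Gamma$ by (6) and have at least two left. Now apply (9) $m$ times in succession, each time to the next $K+1$ arrays. Every application returns $\Gamma$ and raises the number of copies of $\Lambda$ by $2K$. Finally, delete $\Gamma$. The number of copies of $\Lambda$ is then $h(K-1)-2K+2Km=\beta$. $\square$

*Proof of Theorem 1:* Take $m,h,\beta$ as in Lemma 3 and put $\alpha=h(K+1)$. Then $0<\beta<\alpha$ and $\alpha-\beta=2m+2K$. Define

$$N_e=h\,\frac{\alpha^e-\beta^e}{\alpha-\beta},\qquad e=0,1,\dots,$$

so that $N_0=0$ and $N_{e+1}=\alpha N_e+h\beta^e$. We claim that, for every basis $\ell$ and all $n\times n\times K$ arrays $T^{(1)},\dots,T^{(N_e)}$,

$$\operatorname{brk}\big(T^{(1)}\oplus\dots\oplus T^{(N_e)}\oplus\Lambda(\ell)^{\oplus\beta^e}\big)\le\alpha^eKn. \tag{10}$$

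This is clear for $e=0$. Suppose that it holds for $e$, and let $\ell$ and $N_{e+1}$ arrays be given. Let $Y$ be the direct sum of the first $\alpha N_e$ arrays, and divide these into $\alpha$ groups of $N_e$. Apply (10) to every group, using each of the $K+1$ bases $\ell+\eta z_a$ for $h$ groups. For all small $\eta>0$, subadditivity gives

$$\operatorname{brk}\Big(Y\oplus\bigoplus_{a=0}^K\Lambda(\ell+\eta z_a)^{\oplus h\beta^e}\Big)\le\alpha^{e+1}Kn.$$

Apply Lemma 1 with $h\beta^e$ in place of $h$. Choose its arrays (3) to be those that Lemma 3 requires for the remaining $h\beta^e$ arrays, taken $h$ at a time. Then $\beta^e$ applications of Lemma 3 produce these arrays together with $\beta^{e+1}$ copies of $\Lambda(\ell)$. This proves (10) for $e+1$.

Now delete the copies of $\Lambda$ from (10). For $e\ge1$, the resulting bound divided by $N_en$ is

$$\frac{\alpha^eK}{N_e}=\tau\,\frac{1+K/m}{1-(\beta/\alpha)^e}. \tag{11}$$

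This does not involve $n$. It is at most $\tau+\varepsilon$ if first $m$ and then $e$ are chosen large enough. $\square$

Because $N$ does not depend on the block size, Theorem 1 extends to wide bands, and also to many dense arrays. Say that an $I\times I\times K$ array has *off-diagonal rank at most $w$* if the following holds for every slice and every $i$: when the rows and the columns are both split after position $i$, the two off-diagonal blocks have rank at most $w$. Arrays of bandwidth $w$ have this property.

**Theorem 2.** *For every $K\ge2$ and $\varepsilon>0$ there is a constant $C=C(K,\varepsilon)$ with the following property. If an $I\times I\times K$ array $X$ has bandwidth $w\ge1$, or more generally off-diagonal rank at most $w$, then*

$$\operatorname{brk}X\le(\tau+\varepsilon)I+Cw.$$

*Proof:* We may assume $\varepsilon\le1$. Take $N$ from Theorem 1. Divide $1,\dots,I$ into $N$ consecutive groups, possibly empty, of size at most $n=\lceil I/N\rceil$. After padding the blocks with zeros, Theorem 1 bounds the border rank of the block diagonal part of $X$ by

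$$(\tau+\varepsilon)Nn\le(\tau+\varepsilon)I+3N.$$

In each slice, the part to the right of a diagonal block has rank at most $w$, and so has the part below it. Hence the rest of $X$ is a sum of at most $2NwK$ factors. Take $C=(2K+3)N$. $\square$

For the lower bound we use the Koszul flattening of Landsberg and Ottaviani (2015). Its nonsingularity on Hankel arrays is also due to them; we include a short proof.

**Theorem 3.** *Let $p=\lceil K/2\rceil$ and $w\ge p-1$. Almost all $I\times I\times K$ arrays of bandwidth $w$ satisfy*

$$\operatorname{brk}X\ge(2p-1)\lfloor I/p\rfloor.$$

*Proof:* Deleting a slice does not increase the border rank, so we use only the first $2p-1$ slices. For $c\in\mathbb R^{2p-1}$, let $L(c)$ be the map $\phi\mapsto c\wedge\phi$ from the $(p-1)$th to the $p$th exterior power of $\mathbb R^{2p-1}$. For $c\ne0$ its rank is $\rho=\binom{2p-2}{p-1}$. With unit vectors $e_k$, define

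$$\Phi(X)=\sum_{k=1}^{2p-1}X_k\otimes L(e_k).$$

The map $\Phi$ is linear and sends $a\circ b\circ c$ to $ab'\otimes L(c)$. Since matrix rank cannot increase in a limit,

$$\operatorname{rank}\Phi(X)\le\rho\operatorname{brk}X. \tag{12}$$

Let $T$ be the Hankel array with entries $z_{i+j+1}$, $0\le i,j\le p-1$. Then $\Phi(T)$ is square of order $p\binom{2p-1}{p-1}=(2p-1)\rho$. We show that it is nonsingular. Identify the exterior powers with spaces of alternating polynomials of degree at most $2p-2$ in each variable, so that

$$(e_{k+1}\wedge\phi)(t_1,\dots,t_p)=\sum_{a=1}^p(-1)^{a-1}t_a^k\,\phi(t_{-a}),$$

where $t_{-a}$ lists the variables other than $t_a$. If $(\phi_0,\dots,\phi_{p-1})$ lies in the kernel of $\Phi(T)$, then

$$\sum_{a=1}^p(-1)^{a-1}t_a^i\Big(\sum_{j=0}^{p-1}t_a^j\phi_j(t_{-a})\Big)=0,\qquad i=0,\dots,p-1.$$

The Vandermonde matrix $(t_a^i)$ has nonzero determinant, so each inner sum vanishes identically. Comparing powers of $t_1$ in the sum for $a=1$ gives $\phi_j=0$ for all $j$.

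The direct sum of $\lfloor I/p\rfloor$ copies of $T$, padded with zeros, has bandwidth $p-1$. Its image under $\Phi$ has rank $(2p-1)\rho\lfloor I/p\rfloor$. Hence some minor of $\Phi(X)$ of this order is a nonzero polynomial on the arrays of bandwidth $w$. It is nonzero almost everywhere, and (12) completes the proof. $\square$

Theorems 2 and 3 give our main result.

**Corollary 1.** *Fix $K\ge2$, and let $I\to\infty$ with $w=o(I)$. Then $\operatorname{brk}X\le(\tau+o(1))I$ for all $I\times I\times K$ arrays of bandwidth $w$. If $K$ is odd and $w\ge(K-1)/2$, then almost all of them satisfy*

$$\operatorname{brk}X=\Big(\frac{2K}{K+1}+o(1)\Big)I.$$

*If $K$ is even and $w\ge K/2-1$, then almost all of them satisfy $\operatorname{brk}X\ge(2(K-1)/K-o(1))I$.*

For example, with $K=19$ and $9\le w=o(I)$, almost all banded arrays have border rank $(1.9+o(1))I$. Almost all unstructured arrays need at least $(9.5-o(1))I$ factors.

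## 4. Restrictions under which Fit Is Lost

The constructions above rely on large terms that cancel. We now limit cancellation by the restriction

$$\|d\|^2\le\nu\|Fd\|^2, \tag{13}$$

where $\nu\ge1$ is given. Under (13) we have $\|d\|\le\nu^{1/2}(\|x\|+f^{1/2})$. Hence the level sets of $f$ are compact and an optimal solution exists.

The usual remedies against degeneracy imply (13). If one parameter matrix is column-wise orthonormal, then $F'F$ is the identity matrix, and (13) holds with $\nu=1$. Under non-negativity, $F'F$ has non-negative entries and a unit diagonal, which again gives $\nu=1$. Any restriction that keeps the smallest eigenvalue of $F'F$ at least $1/\nu$ also implies (13). The upper bounds on the fit below therefore apply to all of these restrictions.

We call $\|x\|^2-f$ the *fit* of a solution. For given $X$ and $R$, let $g_\nu$ be the largest fit under (13), and let $g_\infty=\|x\|^2-\inf f$ be the supremum without restrictions. Let $\sigma$ be the largest inner product of $x$ with a factor of unit length. Equivalently,

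$$\sigma=\max_{\|z\|=1}\|X(z)\|_2,$$

where $\|\cdot\|_2$ denotes the largest singular value.

**Lemma 4.** *For all $X$, $R$, and $\nu\ge1$, we have $g_\nu\le\nu R\sigma^2$.*

*Proof:* Let $y=Fd$ satisfy (13). By the Cauchy–Schwarz inequality, $x'y\le\sigma R^{1/2}\|d\|\le\sigma(\nu R)^{1/2}\|y\|$. Hence the fit $2x'y-\|y\|^2$ is at most $\nu R\sigma^2$. $\square$

**Theorem 4.** *Let $K\ge2$.*

*(a) For every array with $K$ slices, every $R$, and every $\nu\ge1$, we have $g_\nu\ge g_\infty/K$.*

*(b) For every $\varepsilon>0$ there are a nonzero $I\times I\times K$ array and an $R\le I$ such that $\inf f=0$ and*

$$g_\nu\le\nu\Big(\frac2{K+1}+\varepsilon\Big)g_\infty\qquad\text{for all }\nu\ge1.$$

*Proof:* (a) Let $\gamma_k$ be the sum of the $R$ largest squared singular values of $X_k$, or of all of them if there are fewer. Each slice of a CP model has rank at most $R$. Hence $g_\infty\le\gamma_1+\dots+\gamma_K$ (Eckart & Young, 1936). The truncated singular value decomposition of the best slice gives mutually orthogonal factors with fit $\max_k\gamma_k$. These satisfy (13).

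(b) Let

$$V=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T_k=V^{\otimes(k-1)}\otimes W\otimes I_2^{\otimes(K-k)}.$$

These are the familiar Clifford matrices of order $n=2^K$. They are symmetric, anticommute, and square to $I_n$. Hence $T(z)'T(z)=\|z\|^2I_n$.

Take $N$ from Theorem 1 and put $X=T^{\oplus N}$ and $R=\lfloor(\tau+\varepsilon)Nn\rfloor$. Then $\inf f=0$, $g_\infty=\|x\|^2=KNn$, and $\sigma=1$. Padding $X$ with zero rows and columns gives $R\le I$ without changing these values. By Lemma 4,

$$\frac{g_\nu}{g_\infty}\le\frac{\nu(\tau+\varepsilon)}K\le\nu\Big(\frac2{K+1}+\varepsilon\Big).\qquad\square$$

For $\nu=1$, Theorem 4 determines the worst-case ratio $g_1/g_\infty$ to within a factor of two. The array in (b) is special, but a loss of the same order is typical of banded noise.

We use the following case of Theorem 3.1 of Bandeira and Van Handel (2016). Let an $I\times I$ matrix $Z$ have independent standard normal entries in prescribed positions, at most $q$ in each row and column, and zeros elsewhere. Then, for every $0<\eta\le1/2$,

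$$\mathbb E\|Z\|_2\le2(1+\eta)\sqrt q+C_\eta\sqrt{\log I}, \tag{14}$$

where $C_\eta$ depends only on $\eta$.

**Theorem 5.** *Fix $K\ge2$ and $\varepsilon>0$. Let $X$ be an $I\times I\times K$ array of bandwidth $w$ whose entries within the band are independent and standard normal. Let $I\to\infty$ with $w/\log I\to\infty$, $w/R\to0$, and $R\le I$. Then, with probability tending to one,*

$$\frac1K\le\frac{g_\nu}{g_\infty}\le\nu\Big(\frac8{K+1}+\varepsilon\Big)\qquad\text{for all }\nu\ge1.$$

*Proof:* The lower bound is Theorem 4(a). Fix $0<\delta<1$ and put $I_0=\lfloor R/(\tau+2\delta)\rfloor$. Since $\tau>1$, we have $I_0\le I$. By Theorem 2, the leading $I_0\times I_0\times K$ subarray has border rank at most $(\tau+\delta)I_0+C(K,\delta)w$. This is at most $R$ for large $I$, because $w=o(R)$.

Hence $g_\infty$ is at least the sum of squares of this subarray. That sum is a chi-square variable with $(2+o(1))KwI_0$ degrees of freedom. With probability tending to one,

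$$g_\infty\ge\frac{(2-\delta)KwR}{\tau+2\delta}. \tag{15}$$

For a fixed unit vector $z$, the matrix $X(z)$ satisfies (14) with $q=2w+1$. Its norm is a 1-Lipschitz function of its Gaussian entries and so has variance at most one. Take a finite $\eta$-net of the unit sphere in $\mathbb R^K$. Then $\sigma$ is at most $(1-\eta)^{-1}$ times the maximum of $\|X(z)\|_2$ over the net, and the net does not depend on $I$. For small enough $\eta$, Chebyshev's inequality and $\log I=o(w)$ give $\sigma^2\le(8+\delta)w$ with probability tending to one.

By Lemma 4 and (15),

$$\frac{g_\nu}{g_\infty}\le\nu\,\frac{(8+\delta)(\tau+2\delta)}{(2-\delta)K}.$$

As $\delta\to0$, the fraction on the right tends to $8/(K+1)$. $\square$

## 5. Conclusions and Discussion

For a fixed number of slices and bandwidth $o(I)$, unrestricted CP approaches a perfect fit with fewer than two factors per row. For odd $K$ and $w\ge(K-1)/2$, the typical number is asymptotically $2K/(K+1)$ per row. When $K$ is large, this efficiency depends on cancellation. For the arrays of Theorems 4(b) and 5, a restriction that implies (13) with fixed $\nu$ retains only a fraction $O(1/K)$ of the fit. The existence of an optimal solution is thus bought at a price that can be most of the fit. Theorem 5 also shows that the extra fit can consist entirely of noise. A large gap between restricted and unrestricted fit is therefore not in itself evidence of structure beyond the band pattern.

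Our results concern the infimum of the CP criterion, and we have not decided whether it is attained for these arrays. If it is not, every minimizing sequence diverges, by Theorem 1 of Krijnen et al. (2008). If it is, then in the setting of Theorem 5 every optimal solution has $\|Fd\|^2/\|d\|^2\le8/(K+1)+\varepsilon$, whenever this bound is below one. The same bound then holds for the smallest eigenvalue of $F'F$. For large $K$ the factors are nearly dependent in either case.

Theorem 1 also has a consequence in linear algebra. Suppose that all linear combinations of real matrices $M_1,\dots,M_K$ have rank at most $r$. The argument for (12), applied to $T^{\oplus N}$, gives $\operatorname{rank}\sum_kT_k\otimes M_k\le\tau nr$ for all $n\times n$ matrices $T_k$. This sharpens the factor 2 of Fortin and Reutenauer (2004). For odd $K$, the examples of Derksen and Makam (2018) attain the factor $\tau$.

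The results are asymptotic, and the arrays needed by the proof are far larger than those met in practice. Since $\beta/\alpha\le1-2/(K+1)^2$, formula (11) gives $\log N=O\big(K^2\log(2K/\varepsilon)\log(2/\varepsilon)\big)$ for $\varepsilon\le1$. Some growth with $K$ is unavoidable in Theorem 2, because a parameter count gives $\operatorname{brk}X\ge KwI/(2I+K)$ for almost all arrays of bandwidth $w<I$. The true growth remains open. So do the exact constant in Corollary 1 for even $K\ge4$ and the exact worst-case ratio in Theorem 4.
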